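# Training Overparameterized Neural Network Classifiers under Exact Rate Constraints: A Sharp Threshold at Dimension Two

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fairness and class-imbalance requirements constrain the rates at which a classifier makes each decision. The known gradient-based guarantee for overparameterized networks compares only with networks that satisfy convex surrogates of these constraints. We determine when the exact problem can be solved from a sample whose size does not grow with the width. Consider ReLU networks of any fixed depth within distance $D$ of a random initialization, and an input distribution without atoms. The problem is solvable for every $D$ if and only if the distribution gives no mass to sets whose covering numbers satisfy $\int_0^1 N(r)\,r\,dr<\infty$. In that case a single deterministic network is nearly optimal and nearly feasible. For wide networks and $s$-dimensional data, a small fixed accuracy requires order $D^{2s/(s-2)}$ samples if $s>2$ and $\exp(\Theta(D^2))$ samples if $s=2$. If $s<2$, no sample size suffices.

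## 1 Introduction

Many requirements on a classifier are stated through its decisions. Equal opportunity equates the recall of two groups, and the F-score combines several entries of the confusion matrix. These quantities depend on the sign of the score, so they are discontinuous, and a norm bound on the weights gives no evident control over them. This causes difficulty in optimization and also in estimation: a network can meet the constraints on its training set and violate them on new data.

Chen, Wang and Kolar [12] train a wide two-layer network under such constraints, inside a ball around its random initialization. Their analysis uses a fresh sample at each step and returns a mixture of networks. The mixture competes with the networks that satisfy convex upper bounds on the constraints. This leaves open whether the problem with the exact constraints can be solved from data at all, and whether constraints enforced on a reused training set generalize. In their experiment, one classifier has a recall gap of 0.2 percentage points on the training set and 7.4 on the test set.

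We answer both questions, and the answer depends on the initial output of the network. Suppose training can cancel this random function on some set of inputs. Then arbitrarily small further changes of the weights produce any pattern of decisions there, and the rates cannot generalize. We show that cancellation is the only obstruction, and we compute its cost. In squared distance, it costs about $r^2$ for each occupied cube of side $r$, summed over all scales. This sum changes behavior at dimension two.

We obtain three results, each valid at every depth.

1. We bound the largest gap between training rates and population rates from above and below by one explicit function of the input distribution.
2. We give a necessary and sufficient condition for learning with a sample size independent of the width. Under this condition, a search over a width-independent number of candidates returns one network that solves the exact problem, without convexity assumptions.
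3. We determine how the sample size must grow with the radius. The lower bound applies to all learners.

The radius is held fixed as the width grows, so the results concern the kernel regime. Our search takes time exponential in the sample size, and we do not claim that gradient descent finds the same solution.

### 1.1 Related Work

**Learning under rate constraints.** The game-based methods of [15, 23, 12] compete with predictors that satisfy surrogate constraints, unless an optimization oracle is available. Guarantees against the exact feasible set assume that the classifiers have bounded complexity or obey a uniform law of large numbers [1, 26, 10]. The VC dimension of a ReLU network grows with its width [6], and we determine when such a uniform law holds regardless. A second data set can separate feasibility from model complexity, given an oracle or strong convexity [14]. Learning under equalized odds is computationally hard even for linear scores, under a standard assumption [26].

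**Distance from initialization.** This distance is used as a capacity measure in [17, 22, 9, 18]. The resulting bounds concern Lipschitz losses, margin losses or randomized weights. To our knowledge, no earlier work characterizes the distributions for which exact rates converge uniformly over the ball.

**The initial output.** We rely on the spectra of ReLU kernels computed in [4, 8, 7]. The roughness of the initial output slows regression [11], and it is often removed by subtraction or symmetrization [13]. For exact rates, removing it destroys generalization. Driscoll's theorem [16] decides when a whole Gaussian path lies in a reproducing kernel Hilbert space (RKHS), and our Proposition 2 uses the same Hilbert–Schmidt mechanism. Our converse must handle sets chosen after the path is seen, as in restriction problems for Brownian motion [5]. Its variance estimate is a form of local nondeterminism [24].

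### 1.2 Notations

We write $\mathbb S$ for the unit sphere of $\mathbb R^d$ and $H^t$ for the Sobolev space $H^t(\mathbb R^d)$. A *cap* is one of the $2d$ sets $\{x\in\mathbb S:\pm x_i\ge d^{-1/2}\}$. The caps cover $\mathbb S$.

For $j\ge0$, $\mathcal Q_j$ is the family of half-open dyadic cubes of side $2^{-j}$ in $\mathbb R^d$. The cube containing $x$ is $Q_j(x)$, the side of $Q$ is $r_Q$, and $N_j(E)$ is the number of cubes of $\mathcal Q_j$ that meet $E$.

The positive constants $c,C$ depend only on $d$ and the depth, and may change between lines.

### 1.3 Organization

Section 2 describes the problem, the networks and the training procedure. Section 3 states the results, and Section 4 lists open questions. The appendix contains the proofs.

## 2 Problem Setup

### 2.1 Optimization Formulation

Let $(x,z)\sim\mathcal D$, where $x\in\mathbb S$ has law $\mu$ and $z$ records the label and any group attributes. A network with score $y(\theta;x)$ predicts $+1$ if $y(\theta;x)>0$ and $-1$ otherwise. We study
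$$
\min_{\theta\in\Theta}\ r_0(\theta)\quad\text{s.t.}\quad g(\mathbf r(\theta))\le0,\qquad r_k(\theta)=\mathbb E\,h_k(y(\theta;x),z),\tag{1}
$$
where $\mathbf r=(r_1,\dots,r_K)$. Several constraints are combined by taking their maximum. We observe $n$ independent examples, independent of the initialization, and write $\hat r_k$ for the sample averages.

**Assumption 1.**

1. We have $d\ge3$, and $\mu$ has no atoms.
2. Each $h_k$ is *admissible*, meaning that it has the form $\varphi(y,z)+v(z)\mathbf 1\{y>0\}$, where $|\varphi|\le1$, $|v|\le1$ and $\varphi$ is 1-Lipschitz in $y$.
3. The function $g$ is 1-Lipschitz for $\|\cdot\|_\infty$.

This assumption is in force throughout. No function is required to be convex or monotone. Planar data can be padded with a zero coordinate. Our networks are positively homogeneous in $x$, so normalizing the inputs does not affect their decisions.

### 2.2 Concrete Examples

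**Classification.** For $z\in\{-1,1\}$, the 0-1 loss equals $\mathbf 1\{z=1\}-z\mathbf 1\{y>0\}$ and is admissible. We write $\operatorname{err}$ for its expectation. Truncated hinge and cross-entropy losses are admissible after rescaling.

**Algorithmic fairness.** The recall of a group is a ratio of two admissible expectations. Suppose the denominators have a known positive lower bound. After truncating them at that bound and rescaling, equal opportunity and equalized odds take the form (1).

**Imbalanced data.** The F-score is also a ratio of admissible expectations and is covered in the same way.

### 2.3 Prediction Model: ReLU Networks

Let $\sigma(u)=\max(u,0)$. Our results hold for the network of [12],
$$
y(\theta;x)=\frac1{\sqrt m}\sum_{i=1}^m b_i\,\sigma(a_i^\top x),\tag{2}
$$
where the $b_i$ are fixed independent random signs and $\theta=(a_1,\dots,a_m)$ is initialized with $a_i^0\sim\mathcal N(0,I_d/d)$. They also hold for every fixed depth $L\ge2$, with
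$$
x^{(0)}=x,\qquad x^{(l)}=\sqrt{2/m}\;\sigma(W_lx^{(l-1)})\in\mathbb R^m,\qquad y(\theta;x)=W_Lx^{(L-1)}.\tag{3}
$$
Here $\theta=(W_1,\dots,W_L)$ is initialized with independent standard Gaussian entries. In both cases the search space is $\Theta=\{\theta:\|\theta-\theta^0\|_2\le D\}$, where $D\ge1$.

We measure the difficulty of (1) in two ways. The *uniform deviation* is
$$
\Delta_{n,m}=\sup_{\mathcal D,\,h}\ \mathbb E\sup_{\theta\in\Theta}|\hat r(\theta)-r(\theta)|,
$$
where $h$ is admissible and $\mathcal D$ has input law $\mu$. The *minimax excess error* is
$$
\mathcal E_{n,m}=\inf_{\text{learner}}\ \sup_{\mathcal D}\ \mathbb E\Big(\operatorname{err}(\text{output})-\inf_{\theta\in\Theta}\operatorname{err}(\theta)\Big)_+,
$$
where $\mathcal D$ has input law $\mu$ and binary labels. The learner knows $\mu$ and $\theta^0$, and may output any stochastic classifier. Both expectations include the initialization. Empirical risk minimization gives $\mathcal E_{n,m}\le2\Delta_{n,m}$.

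### 2.4 A Measure of Spread and the Training Procedure

For $1\le n\le\infty$ and $0\le q\le\infty$, define
$$
\Psi_n(x)=\sum_{j\ge0}\frac{4^{-j}}{\mu(Q_j(x))+1/n},\qquad F_n(t)=\mu\{\Psi_n\le t\},\qquad S_q(E)=\sum_{j=0}^q4^{-j}N_j(E).
$$
We call a Borel set $E$ *thin* if $S_\infty(E)<\infty$. In terms of covering numbers by balls, this means $\int_0^1N(E,r)\,r\,dr<\infty$. Curves of finite length are thin, while subsets of positive area in a smooth surface are not.

> **Algorithm 1: Search in the span of the gradients**
>
> **Input:** the sample, $\theta^0$, the radius $D$ and a tolerance $\varepsilon$.
>
> 1. Compute an orthonormal basis of $W=\operatorname{span}\{\nabla_\theta y(\theta^0;x_i):i\le n\}$. Set $\Lambda=1+\max_i\|\nabla_\theta y(\theta^0;x_i)\|_2$.
> 2. Let $\Gamma$ consist of the vectors in $W$ of norm at most $D$ whose coordinates are multiples of $1/(4\Lambda n^{3/2})$.
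> 3. Among the $\theta\in\theta^0+\Gamma$ with $g(\hat{\mathbf r}(\theta))\le\varepsilon$, return one that minimizes $\hat r_0(\theta)$.

There are at most $(1+8D\Lambda n^{3/2})^n$ candidates, and $\Lambda$ converges in probability to a constant as $m\to\infty$.

**Theorem 1 (Informal main theorem).** *If $\mu$ gives no mass to thin sets, then Algorithm 1 solves (1) to any accuracy for all large widths, with a sample size independent of the width. Otherwise, once $D$ exceeds a constant, no learner has this property.*

## 3 Main Results

We first describe the outputs that a wide network can produce. We then compute the cost of cancelling its initial output and convert that cost into statistical bounds.

### 3.1 The Infinite-width Limit

Set $a=(d+1)/2$. The next proposition collects known facts in the form we need.

**Proposition 1.** *For each of the models (2) and (3), there are an RKHS $\mathcal H$ on $\mathbb S$ and a centered Gaussian process $G$, with RKHS $\mathcal H_0$, such that the following hold.*

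1. *Fix $x_1,\dots,x_n\in\mathbb S$. The error of linearizing $y(\cdot\,;x_i)$ at $\theta^0$ tends to zero in probability, uniformly over $\Theta$. The set $\mathcal Y_m=\{(y(\theta;x_i))_{i\le n}:\theta\in\Theta\}$ converges in distribution, in the Hausdorff metric, to*
$$
\mathcal Y=\{(G(x_i)+f(x_i))_{i\le n}:\|f\|_{\mathcal H}\le D\}.
$$
2. *There are bounded linear extension operators $\mathcal H\to H^a$ and $\mathcal H_0\to H^{a+1}$. Restriction to $\mathbb S$ maps the even functions of $H^a$ boundedly into $\mathcal H$, and those of $H^{a+1}$ boundedly into $\mathcal H_0$.*

The proof is in Appendix A.1. The space $\mathcal H$ belongs to the neural tangent kernel, and $G$ is the limit of the initial output.

### 3.2 The Cost of Cancelling the Initial Output

Cancellation on $E$ down to scale $2^{-q}$ costs at most a multiple of $S_q(E)$.

**Proposition 2.** *Let $E$ lie in a cap, let $0\le q\le\infty$, and suppose $S_q(E)<\infty$. There is a random $f_0\in\mathcal H$ with*
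$$
\mathbb E\|f_0\|_{\mathcal H}^2\le CS_q(E),\qquad \mathbb E\,(G(x)-f_0(x))^2\le C8^{-q}\quad\text{for all }x\in E.
$$

The converse is the main technical step. It holds simultaneously for all subsets of the sample, including subsets chosen after $G$ is seen.

**Proposition 3.** *There is a constant $C_0\ge2$ with the following property. Let $\nu$ be the empirical measure of any $x_1,\dots,x_n\in\mathbb S$, let $\hat\Psi(x)=\sum_{j\ge0}4^{-j}/\nu(Q_j(x))$, and let $0<\delta<1$. With probability at least $1-\delta$, every $f$ with $\|f\|_{\mathcal H}\le D$ satisfies*
$$
\nu\big\{x:\ |G(x)+f(x)|\le1/n,\ \ \hat\Psi(x)>C_0D^2\delta^{-7}\big\}\le\delta .
$$

The proofs are in Appendices A.2 and A.3. In dimension two each scale contributes only a bounded cost, so the second proof must add up the costs of many scales.

### 3.3 Generalization of Exact Rates

Define
$$
\rho_n=\inf_{0<\delta<1}\big(\delta+F_n(C_0D^2\delta^{-8})\big)^{1/2}.
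$$

**Theorem 2.** *For all $\mu$, $n$ and $D$,*
$$
c\,F_n(cD^2)\ \le\ \liminf_{m\to\infty}\Delta_{n,m}\ \le\ \limsup_{m\to\infty}\Delta_{n,m}\ \le\ C\rho_n .
$$

The proof is in Appendix A.4. Two remarks help to interpret the theorem.

(a) Exact rates generalize uniformly over the ball precisely when $\Psi_n(x)$ is much larger than $D^2$ for most $x$. No margin is assumed.

(b) The upper bound covers every training method that stays in $\Theta$, however often it reuses the sample. It also covers mixtures of such networks, since their rates are averages. In particular, it applies to descent–ascent over many epochs followed by the shrinking step of [12].

### 3.4 A Lower Bound for All Learners

A failure of uniform convergence need not prevent learning. For these networks, cancellation prevents both.

**Proposition 4.** *Let $E$ be a Borel set with $\alpha=\mu(E)>0$, and let $q<\infty$. If*
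$$
D^2\ge CS_q(E)\qquad\text{and}\qquad n\max_{Q\in\mathcal Q_q}\mu(Q\cap E)\le c\alpha,
$$
*then $\liminf_m\mathcal E_{n,m}\ge c\alpha$.*

The proof, in Appendix A.5, gives an instance of (1) whose only constraint is an upper bound on the error rate. With probability at least $1/2$, some network in $\Theta$ satisfies this constraint and the learner violates it by $c\alpha$.

### 3.5 Training under Exact Constraints

We now state the characterization and the guarantee for Algorithm 1.

**Theorem 3.** *The following are equivalent.*

1. *Every thin set has $\mu$-measure zero.*
2. *For $\mu$-almost every $x$, $\ \sum_{j\ge0}4^{-j}/\mu(Q_j(x))=\infty$.*
3. *For every $D$, $\ \sup_m\Delta_{n,m}\to0$ as $n\to\infty$.*
4. *For every $D$, $\ \sup_m\mathcal E_{n,m}\to0$ as $n\to\infty$.*

*If they fail, then $\inf_n\liminf_m\mathcal E_{n,m}>0$ for every $D\ge C$.*

**Theorem 4.** *Say that Algorithm 1 succeeds if (1) is infeasible, or if it returns $\hat\theta\in\Theta$ with*
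$$
r_0(\hat\theta)\le\inf\{r_0(\theta):\theta\in\Theta,\ g(\mathbf r(\theta))\le0\}+2\varepsilon,\qquad g(\mathbf r(\hat\theta))\le2\varepsilon .
$$
*Then $\limsup_m\mathbb P(\text{failure})\le C(K+1)\rho_n/\varepsilon$. Under the conditions of Theorem 3, $\rho_n\to0$.*

For regular distributions the bounds are explicit. We call $\mu$ *$s$-dimensional*, for $s>0$, if there is a constant $A$ such that $\mu(Q)\le A2^{-js}$ and $N_j(\operatorname{supp}\mu)\le A2^{js}$ for all $j$ and all $Q\in\mathcal Q_j$. A bounded density on a compact smooth $s$-dimensional submanifold has this property.

**Corollary 1.** *Let $\mu$ be $s$-dimensional, and set*
$$
V(n)=\begin{cases}n^{1-2/s},&s>2,\\ 1+\log n,&s=2,\\ 1,&s<2.\end{cases}
$$
*With constants that may also depend on $s$ and $A$,*
$$
\limsup_m\Delta_{n,m}\le C\Big(\frac{D^2}{V(n)}\Big)^{1/16},\qquad\text{and}\qquad \liminf_m\mathcal E_{n,m}\ge c\ \text{ whenever }D^2\ge CV(n).
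$$

These results are proved in Appendices A.6–A.8. They have the following consequences.

(a) Fix a small accuracy. In the wide limit and for large $D$, the optimal sample size is of order $D^{2s/(s-2)}$ for $s>2$ and is $\exp(\Theta(D^2))$ for $s=2$. Lipschitz losses need only order $D^2$ samples under every distribution, by Lemma 2 below.

(b) The anti-concentration condition $\mathbb P(|e^\top x|\le\gamma)\le c\gamma$ of [12] neither implies nor follows from the conditions of Theorem 3. The uniform law on the circle in $\mathbb R^2$ satisfies it and is carried by a thin set. The uniform law on a great two-sphere in $\mathbb R^4$ violates it and gives no mass to thin sets.

(c) The initial output is essential. For the score $y(\theta;x)-y(\theta^0;x)$, part 1 of Proposition 1 holds with $G=0$. The proof of Proposition 4 then applies with $f_0=0$ and arbitrarily small $\gamma$. It gives $\liminf_m\mathcal E_{n,m}\ge c$ for all $\mu$, $n$ and $D$.

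(d) The three regimes of $V$ also occur in the optimal matching of random points, where dimension two is critical [2]. In model (2), cancellation resembles matching the neurons with $b_i=1$ to those with $b_i=-1$. The proofs do not use this analogy.

## 4 Conclusion

We have characterized the input distributions under which ReLU networks near initialization can be trained with exact rate constraints from a width-independent sample. The condition is the same at every depth.

Several questions remain. We have not optimized the dependence on the accuracy, and our constants grow quickly with $d$. It would be useful to know whether the sample sizes in Corollary 1 suffice at every finite width, and what happens when the radius grows with the width.

## Appendix A: Proofs

We use a compactly supported orthonormal wavelet basis of $L^2(\mathbb R^d)$ of class $C^{d+3}$, with the scaling functions placed at level $0$ [21]. The supports at level $j$ have diameter at most $C2^{-j}$ and bounded overlap. Derivatives of order $k\le d+1$ are bounded by $C2^{jd/2+jk}$. If $\mathbf c_j$ is the vector of level-$j$ coefficients of $F$, then
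$$
\|F\|_{H^t}^2\asymp\sum_{j\ge0}4^{jt}\|\mathbf c_j\|_2^2\qquad\text{for }t\in\{a,a+1\}.\tag{4}
$$

For each cap there is a bounded operator $R:H^a\to\mathcal H$ that preserves values on that cap. To construct it, take a smooth compactly supported $\chi$ that equals $1$ on the cap and $0$ on the opposite cap. Set $RF(x)=(\chi F)(x)+(\chi F)(-x)$ and apply Proposition 1.

### A.1 Proof of Proposition 1

**Part 1.** Consider model (2), and put $u_i=\|a_i-a_i^0\|_2$. For any $\tau>0$, the linearization error at $x$ is at most
$$
\frac1{\sqrt m}\sum_iu_i\mathbf 1\{|x^\top a_i^0|\le u_i\}\le\frac D{\sqrt m}\Big(\#\{i:|x^\top a_i^0|\le\tau\}+\frac{D^2}{\tau^2}\Big)^{1/2}.
$$
With $\tau=m^{-1/3}$ this is $O_{\mathbb P}(m^{-1/6})$. The initial outputs are asymptotically Gaussian by the central limit theorem. The Gram matrix $\mathbf K_m$ of the initial gradients converges by the law of large numbers.

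For model (3) the same three facts are known. The initial outputs converge to a Gaussian process [20], and $\mathbf K_m$ converges in probability to the tangent kernel matrix [3, Theorem 3.1]. Lemma 4.1 of [9], applied with radius $D\sqrt{2/m}$ in the scaling used there, bounds the linearization error over $\Theta$ by $O(m^{-1/6}\sqrt{\log m})$ with probability tending to one.

The linearized outputs form the set $(y(\theta^0;x_i))_i+D\mathbf K_m^{1/2}B$, where $B$ is the Euclidean unit ball. Part 1 follows from the continuity of the matrix square root.

**Part 2.** Write $t=x^\top x'$ and
$$
\kappa_0(t)=1-\frac{\arccos t}{\pi},\qquad\kappa_1(t)=t\kappa_0(t)+\frac{\sqrt{1-t^2}}\pi .
$$
In model (2), the covariance is $\kappa_1/(2d)$ and the tangent kernel is $t\kappa_0/2$. In model (3) they are $\Sigma_L$ and $T_L$, where $\Sigma_1=T_1=t$ and
$$
\Sigma_l=\kappa_1(\Sigma_{l-1}),\qquad T_l=T_{l-1}\kappa_0(\Sigma_{l-1})+\Sigma_l .
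$$

On spherical harmonics of degree $\ell$, the tangent kernels have eigenvalues at most $C(1+\ell)^{-d}$, and the covariances have eigenvalues at most $C(1+\ell)^{-d-2}$. For two layers, the reverse inequalities hold at all even $\ell$. These facts are in [4] and [8, Proposition 5 and the discussion after it] for two layers, and in [7, Corollaries 2 and 3] for deeper networks.

The reverse inequalities pass to every depth. Indeed, $\kappa_0$ and $\kappa_1$ have nonnegative Taylor coefficients and $\kappa_0(0)=\kappa_1'(0)=1/2$. Hence $\Sigma_l-\Sigma_{l-1}/2$ and $T_l-T_{l-1}/2$ are positive semidefinite kernels.

It follows that $\mathcal H$ embeds in $H^{d/2}(\mathbb S)$ and $\mathcal H_0$ embeds in $H^{d/2+1}(\mathbb S)$. In each case the even subspaces coincide, with equivalent norms. For $t>0$, the trace map $H^{t+1/2}(\mathbb R^d)\to H^t(\mathbb S)$ is bounded and has a bounded linear right inverse [19]. This proves part 2. ∎

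### A.2 Proof of Proposition 2

Define $T:\mathcal H_0\to\mathcal H$ in three steps. Extend the function to $H^{a+1}$, keep only the wavelets of level at most $q$ whose support meets $E$, and apply $R$.

In the equivalent norms (4), the middle step is an operator from $H^{a+1}$ to $H^a$ with singular values $2^{-j}$, $j\le q$, each of multiplicity at most $CN_j(E)$. Thus the squared Hilbert–Schmidt norm of $T$ is at most $CS_q(E)$.

At a point $x\in E$, only levels above $q$ are lost. Since $d/2-(a+1)=-3/2$,
$$
|u(x)-Tu(x)|\le C\sum_{j>q}2^{-3j/2}\|u\|_{\mathcal H_0}\le C2^{-3q/2}\|u\|_{\mathcal H_0}.
$$

Write $G=\sum_k\xi_ku_k$, where $(u_k)$ is an orthonormal basis of $\mathcal H_0$ and the $\xi_k$ are independent standard Gaussians. Then $f_0=\sum_k\xi_kTu_k$ satisfies both bounds. ∎

### A.3 Proof of Proposition 3

Let $\mathcal P$ be the space of polynomials of degree at most $d$ on $\mathbb R^d$, and let $M=\dim\mathcal P$. We begin with a standard approximation inequality.

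**Lemma 1.** *For $F\in H^a$, let $e_Q(F)=\inf_{P\in\mathcal P}\sup_Q|F-P|$. Then*
$$
\sum_{j\ge0}\sum_{Q\in\mathcal Q_j}\frac{e_Q(F)^2}{r_Q}\le C\|F\|_{H^a}^2 .
$$

*Proof.* Let $F_i$ be the level-$i$ part of $F$, and put $\lambda_i=2^{ia}\|\mathbf c_i\|_2$. For $i\ge j$, the choice $P=0$ gives
$$
\sum_{Q\in\mathcal Q_j}e_Q(F_i)^2\le C2^{id}\|\mathbf c_i\|_2^2 .
$$
For $i<j$, each wavelet meets at most $C2^{(j-i)d}$ cubes, and Taylor's theorem gives
$$
\sum_{Q\in\mathcal Q_j}e_Q(F_i)^2\le C2^{(j-i)d}\,4^{-(j-i)(d+1)}\,2^{id}\|\mathbf c_i\|_2^2 .
$$
Since $e_Q$ is a seminorm,
$$
\Big(2^j\sum_{Q\in\mathcal Q_j}e_Q(F)^2\Big)^{1/2}\le C\sum_i2^{-|i-j|/2}\lambda_i .
$$
Young's inequality and (4) finish the proof. ∎

To prove the proposition, we show that a large cancellation set must branch at many cubes. On most of these cubes $G$ is far from every polynomial, which Lemma 1 does not allow.

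**Step 1: A stopped tree.** Let $H=2^{d+1}M$, and fix $\beta=2^k$ with $\beta^2\ge2H$. The cubes of *generation* $i\ge1$ are the cubes of side $\beta^{-i}$ with positive $\nu$-mass. They have diameter at most $1$. Parents and children refer to these generations.

Let $I$ be the least $i\ge1$ with $\beta^{-2i}\le1/n$. For a cube $Q$ of generation at most $I$, set
$$
\Phi(Q)=\sum_{Q'\supseteq Q}\frac{r_{Q'}^2}{\nu(Q')},
$$
where the sum runs over $Q$ and its ancestors. For a sample point $x$, let $\Phi(x)$ be this value at its cube of generation $I$.

Group the terms of $\hat\Psi(x)$ into blocks of $k$ levels, and use $\nu(Q_j(x))\ge1/n$ beyond generation $I$. This gives $\hat\Psi(x)\le C(\Phi(x)+1)$. It therefore suffices to prove the proposition with the condition $\Phi(x)>U$, where $U=C_1D^2\delta^{-7}$ and $C_1$ is a large constant.

Let $\mathcal I$ be the family of cubes of generation less than $I$ with $\Phi(Q)\le U$. This family does not depend on $G$. For any family $\mathcal A$ of cubes, define its weight by
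$$
w(\mathcal A)=\sum_{Q\in\mathcal A}r_Q^2=\int\sum_{Q\in\mathcal A,\ Q\ni x}\frac{r_Q^2}{\nu(Q)}\,d\nu(x).\tag{5}
$$
The second expression shows that $w(\mathcal I)\le U$.

**Step 2: Most cubes are rough.** Consider $2M$ points $p_1,\dots,p_{2M}\in Q\cap\mathbb S$ at mutual distances at least $r_Q/\beta$. For each $l$, take a smooth bump of height $1$ and radius $r_Q/\beta$ at $p_l$, and add its reflection through the origin. The result is even, equals $1$ at $p_l$, and vanishes at the other points. Its squared $H^{a+1}$ norm is at most $Cr_Q^{d-2a-2}=Cr_Q^{-3}$. By Proposition 1, for all real $\lambda_l$,
$$
\operatorname{Var}\sum_l\lambda_lG(p_l)=\sup_{\|u\|_{\mathcal H_0}\le1}\Big(\sum_l\lambda_lu(p_l)\Big)^2\ge cr_Q^3\max_l\lambda_l^2 .
$$
Thus $(G(p_l))_l$ has covariance at least $cr_Q^3$ times the identity.

For a parameter $\eta>0$, call the tuple *flat* if some $P\in\mathcal P$ satisfies $|G(p_l)-P(p_l)|\le\eta r_Q^{3/2}$ for all $l$. Choose an $M$-dimensional subspace of $\mathbb R^{2M}$ orthogonal to all the vectors $(P(p_l))_l$. The projection of $(G(p_l))_l$ onto it has density at most $Cr_Q^{-3M/2}$. For a flat tuple, this projection has norm at most $\sqrt{2M}\,\eta r_Q^{3/2}$. Hence a fixed tuple is flat with probability at most $C\eta^M$.

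Call $2M$ children of $Q$ *separated* if their mutual distances are at least $r_Q/\beta$. Given such children, draw one point from each, independently, according to $\nu$ conditioned on that child. Call $Q$ *bad* if, for some separated children, the tuple is flat with probability at least $(\delta/2)^{2M}$ given $G$.

There are at most $C$ choices of children. Markov's inequality therefore gives $\mathbb P(Q\text{ is bad})\le C\eta^M\delta^{-2M}$. A second application shows that, with probability at least $1-\delta$,
$$
w(\{Q\in\mathcal I:Q\text{ is bad}\})\le C\eta^M\delta^{-2M-1}U.\tag{6}
$$
From now on we fix a realization of $G$ that satisfies (6).

**Step 3: A large cancellation set branches often.** Suppose that $\|f\|_{\mathcal H}\le D$ and that the set of sample points
$$
E=\{x:|G(x)+f(x)|\le1/n,\ \Phi(x)>U\}
$$
has $\nu(E)>\delta$. Call $Q$ *dense* if $\nu(Q\cap E)\ge\delta\nu(Q)/2$. Let $\mathcal T$ consist of the dense cubes of generation at most $I$ all of whose ancestors are dense and belong to $\mathcal I$.

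The maximal non-dense cubes are disjoint, so the part of $E$ inside them has mass at most $\delta/2$. Take any other $x\in E$. The cubes containing $x$ belong to $\mathcal T$, up to and including the first one with $\Phi(Q)>U$. By (5), $w(\mathcal T)\ge U\delta/2$.

Let $\mathcal B$ consist of the cubes of $\mathcal T$ with at least $H$ children in $\mathcal T$. Then $\mathcal B\subset\mathcal I$. The first generation has weight at most $C$. Charging every other cube to its parent gives
$$
w(\mathcal T)\le C+H\beta^{-2}w(\mathcal T)+\beta^{d-2}w(\mathcal B).
$$
Since $H\beta^{-2}\le1/2$, we obtain $w(\mathcal B)\ge c_1U\delta-C$ for a constant $c_1>0$.

Choose $\eta=c\delta^3$ with $c$ small. Since $M\ge2$, the right side of (6) is then at most $c_1U\delta/2$. The family $\mathcal B'$ of cubes in $\mathcal B$ that are not bad therefore satisfies
$$
w(\mathcal B')\ge c_1U\delta/2-C.\tag{7}
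$$

**Step 4: Each branching has a cost.** Let $F\in H^a$ extend $f$, with $\|F\|_{H^a}\le CD$, and let $Q\in\mathcal B'$. Sort the children of $Q$ in $\mathcal T$ by the parities of their grid coordinates. One of the $2^d$ classes contains $2M$ children, and these are separated.

These children are dense, so the random tuple of Step 2 lies in $E$ with probability at least $(\delta/2)^{2M}$. Since $Q$ is not bad, some tuple in $E$ is not flat. On that tuple $|G+F|\le1/n$, and so
$$
e_Q(F)+1/n\ge\eta r_Q^{3/2}.
$$
Square this inequality, divide by $r_Q$, and sum over $\mathcal B'$. Each generation has at most $n$ cubes, and $r_Q>n^{-1/2}$ on $\mathcal I$. Lemma 1 gives
$$
\eta^2w(\mathcal B')\le CD^2+\frac2{n^2}\sum_{Q\in\mathcal I}\frac1{r_Q}\le CD^2 .
$$
Together with (7), this yields $U\le CD^2\delta^{-7}$, where $C$ does not depend on $C_1$. Taking $C_1>C$ gives a contradiction. ∎

### A.4 Proof of Theorem 2

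For fixed inputs, Skorokhod's representation lets us assume that $\mathcal Y_m\to\mathcal Y$ almost surely. We average over the inputs afterwards, using Fatou's lemma for bounded quantities.

We use symmetrization, the contraction inequality and the VC bound in their standard forms [25]. The last states that a set of binary vectors in $\mathbb R^n$ with VC dimension $v$ has Rademacher average at most $C\sqrt{(v+1)/n}$.

**Lemma 2.** *Uniformly over $\mathcal D$ and over functions $h(y,z)$ that are bounded by $1$ and $\lambda$-Lipschitz in $y$,*
$$
\limsup_m\ \mathbb E\sup_{\theta\in\Theta}|\hat r(\theta)-r(\theta)|\le C(1+\lambda D)/\sqrt n .
$$

*Proof.* Symmetrize with random signs $\epsilon_i$. Replacing $\mathcal Y_m$ by $\mathcal Y$ changes the Rademacher average by at most $\lambda$ times their Hausdorff distance. Subtracting $h(G(x_i),z_i)$ from the $i$th term changes it by at most $n^{-1/2}$. The contraction inequality bounds the remainder by
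$$
\frac{2\lambda}n\,\mathbb E\sup_{\|f\|_{\mathcal H}\le D}\Big|\sum_i\epsilon_if(x_i)\Big|\le\frac{C\lambda D}{\sqrt n}.\qquad∎
$$

**Lemma 3.** *Let $1\le n\le\infty$ and $\alpha=F_n(t)>0$. There is a Borel set $E$ with $\mu(E)\ge\alpha/2$ that meets only cubes of positive mass and satisfies*
$$
\sum_{j\ge0}4^{-j}\sum_{Q\in\mathcal Q_j,\ Q\cap E\ne\emptyset}\frac{\mu(Q)}{\mu(Q)+1/n}\le2t .
$$

*Proof.* Let $E_0=\{\Psi_n\le t\}$. Obtain $E$ by removing from $E_0$ every dyadic cube with $\mu(Q\cap E_0)\le\alpha\mu(Q)/2$. The maximal such cubes are disjoint, so this removes mass at most $\alpha/2$. Every cube that meets $E$ has $\mu(Q)<(2/\alpha)\mu(Q\cap E_0)$. The sum is therefore at most $(2/\alpha)\int_{E_0}\Psi_n\,d\mu\le2t$. ∎

**Upper bound.** Define
$$
Z=\max_{y\in\mathcal Y}\frac1n\#\{i:|y_i|\le1/n\}.
$$
We first compare $\hat\Psi$ with $\Psi_n$. Given $x_i$, each ratio $\nu(Q_j(x_i))/(\mu(Q_j(x_i))+1/n)$ has mean at most $1$. Let $\zeta$ be the average of these ratios over $j$, with weights proportional to the terms of $\Psi_n(x_i)$. Jensen's inequality gives $\hat\Psi(x_i)\ge\Psi_n(x_i)/\zeta$, and Markov's inequality gives $\mathbb P(\zeta>1/\delta)\le\delta$. Hence
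$$
\mathbb E\,\nu\{\hat\Psi\le C_0D^2\delta^{-7}\}\le\delta+F_n(C_0D^2\delta^{-8}).
$$
By Proposition 3, $\mathbb EZ\le3\delta+F_n(C_0D^2\delta^{-8})$ for every $\delta$. Thus
$$
\mathbb EZ\le3\rho_n^2.\tag{8}
$$
We also have
$$
\min\{1,D/\sqrt n\}\le\rho_n\le1.\tag{9}
$$
The second inequality follows by letting $\delta\to0$. For the first, note that $\Psi_n\le4n/3$, so $\delta<D^2/n$ forces $F_n(C_0D^2\delta^{-8})=1$.

Suppose that $\mathcal Y_m$ is within $1/(2n)$ of $\mathcal Y$, and that its decision patterns shatter an index set $X$. Then the convex hull of $\mathcal Y_m$, restricted to $X$, contains the origin. Otherwise some vector $\lambda$ would have positive inner product with every restricted vector. This fails for the pattern with $y_i>0$ exactly when $\lambda_i<0$.

Since $\mathcal Y$ is convex, it contains a vector with $|y_i|\le1/(2n)$ on $X$. Hence $|X|\le nZ$, and the patterns have Rademacher average at most $C\sqrt{Z+1/n}$. Multiplying the coordinates by $v(z_i)$ does not increase this average.

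By symmetrization, (8) and (9), the discontinuous part of an admissible function contributes at most $C\rho_n$. Lemma 2 and (9) give the same bound for the Lipschitz part.

**Lower bound.** Let $t=cD^2$ with $c$ small, and suppose $\alpha=F_n(t)>0$. Take $E$ from Lemma 3 and intersect it with a cap so that $\mu(E)\ge\alpha/(4d)$. Let $X$ be the set of sample points in $E$. They are distinct almost surely.

A cube $Q$ contains a sample point with probability at most
$$
\min\{1,n\mu(Q)\}\le\frac{2\mu(Q)}{\mu(Q)+1/n}.
$$
Therefore $\mathbb ES_\infty(X)\le4t$. Apply Proposition 2 to $X$ with $q=\infty$. With probability at least $0.9$, we have $\|f_0\|_{\mathcal H}\le D/2$ and $f_0=G$ on $X$.

On this event, add small bumps at the points of $X$ to $-f_0$, using $R$. This shows that the restriction of $\mathcal Y$ to $X$ contains a neighborhood of the origin. Thus $\mathcal Y_m$ shatters $X$ for all large $m$.

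Let $z$ be a random sign independent of $x$, and take $h=z\mathbf 1\{y>0\}$, so that $r=0$. Choose a network that predicts $z_i$ on $X$, using only the labels on $X$. Its sample average has conditional mean $|X|/(2n)$.

If $n\mu(E)\ge8$, Chebyshev's inequality gives $|X|\ge n\mu(E)/2$ with probability at least $1/2$. Hence $\liminf_m\Delta_{n,m}\ge\mu(E)/10$. If $n\mu(E)<8$, the choice $h=z$ already gives $\Delta_{n,m}\ge c/\sqrt n\ge c\mu(E)$. ∎

### A.5 Proof of Proposition 4

Sort the cubes of $\mathcal Q_q$ by their grid coordinates modulo $3$. At the cost of dividing $\alpha$ by $2d\,3^d$, we may assume that $E$ lies in one cap and meets only cubes $Q_1,\dots,Q_N$ from one class. Their triples then have disjoint interiors. Put $r=2^{-q}$.

For $\epsilon\in\{-1,1\}^N$, let the label be $z=\epsilon_i$ on $E\cap Q_i$. Outside $E$, let it be an independent random sign.

**Some network has small error.** Take $f_0$ from Proposition 2, and let $\gamma=Br^{3/2}$ for a large constant $B$. By Markov's inequality, with probability at least $3/4$,
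$$
\|f_0\|_{\mathcal H}^2\le CS_q(E),\qquad\mu\{x\in E:|G(x)-f_0(x)|>\gamma\}\le\alpha/16 .
$$

Let $\phi_i$ be rescaled copies of one smooth bump, equal to $1$ on $Q_i$ and supported inside its triple. The function $F=\sum_i\epsilon_i\phi_i$ satisfies
$$
\|F\|_{H^a}^2\le C\|F\|_{L^2}\|F\|_{H^{d+1}}\le CN/r .
$$
Set $f=-f_0+2\gamma RF$. Since $\gamma^2N/r=B^2Nr^2\le B^2S_q(E)$, the hypothesis on $D$ gives $\|f\|_{\mathcal H}\le D$. Moreover, $z(G+f)\ge\gamma$ on $E$, outside a set of mass $\alpha/16$. The ramp loss
$$
\mathbf 1_E(x)\min\{1,(1-zy/\gamma)_+\}
$$
therefore has mean at most $\alpha/16$ at $y=G+f$.

To pass to finite width, draw $n'$ auxiliary examples, with $n'$ large. With probability at least $0.7$, some vector of $\mathcal Y$ has empirical ramp loss below $\alpha/12$. This condition is open in the Hausdorff metric. By Proposition 1, the probability that it holds for $\mathcal Y_m$ has lower limit at least $0.7$.

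Apply Lemma 2, treating $\mathbf 1_E(x)$ as part of $z$. For $n'$ large and then $m$ large, with probability at least $0.6$ some network has population ramp loss at most $\alpha/8$. Every classifier errs on half of the mass outside $E$, so on this event
$$
\inf_{\theta\in\Theta}\operatorname{err}(\theta)\le\frac12-\frac{3\alpha}8 .\tag{10}
$$
There are finitely many $\epsilon$, so one lower bound on $m$ serves for all of them.

**The learner has large error.** Draw $\epsilon$ uniformly, and let $\bar h(x)\in[-1,1]$ be the mean prediction of the learner's output. Its error is
$$
\frac12-\frac12\sum_i\epsilon_i\int_{E\cap Q_i}\bar h\,d\mu .
$$
Let $\tau=\max_i\mu(E\cap Q_i)$. The pieces that contain a training point contribute at most $n\tau\le\alpha/8$ to the sum. The other signs are independent of the output, so their contribution has mean zero and variance at most $\tau\alpha\le c\alpha^2$. By Chebyshev's inequality, the error is at least $1/2-\alpha/8$ with probability at least $0.9$.

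Combining this with (10), the excess error is at least $\alpha/4$ with probability at least $1/2$. The same then holds for some fixed $\epsilon$. ∎

### A.6 Proof of Theorem 3

**1 implies 2.** If statement 2 fails, then $F_\infty(t)>0$ for some finite $t$. Lemma 3 with $n=\infty$ gives a thin set of positive measure.

**2 implies 3.** Since $\Psi_n$ increases to infinity almost everywhere, $F_n(t)\to0$ for each $t$. Hence $\rho_n\to0$.

Given $\varepsilon>0$, Theorem 2 provides $n_0$ and $m_0$ such that $\Delta_{n_0,m}\le\varepsilon$ for all $m>m_0$. The quantity $\Delta_{n,m}$ is nonincreasing in $n$, because a sample mean is the average of its leave-one-out means. The same bound therefore holds for all $n\ge n_0$.

For each of the finitely many $m\le m_0$, the decisions form a class of finite VC dimension [6]. Given $\theta^0$, the scores are Lipschitz in $\theta$ on a finite-dimensional ball, uniformly in $x$. Thus $\Delta_{n,m}\to0$ for these widths too.

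**3 implies 4.** This follows from $\mathcal E_{n,m}\le2\Delta_{n,m}$.

**4 implies 1, and the last claim.** Let $E$ be thin, with $\mu(E)>0$. Choose $j_0$ with $\sum_{j>j_0}4^{-j}N_j(E)\le1/2$. Replace $E$ by its intersection with a cube of $\mathcal Q_{j_0}$, chosen so that the measure stays positive. Now $S_\infty(E)\le2$.

Since $\mu$ has no atoms and $\mathbb S$ is compact, $\max_{Q\in\mathcal Q_q}\mu(Q)\to0$ as $q\to\infty$. For $D\ge C$, Proposition 4 therefore gives $\liminf_m\mathcal E_{n,m}\ge c\mu(E)$ for every $n$. ∎

### A.7 Proof of Theorem 4

Define
$$
Z_m=\max_{\theta\in\Theta}\frac1n\#\Big\{i:|y(\theta;x_i)|\le\frac1{2n}\Big\},\qquad U_m=Z_m+\frac1{2n}+\max_{0\le k\le K}\sup_{\theta\in\Theta}|\hat r_k(\theta)-r_k(\theta)| .
$$
Proposition 1 gives $\limsup_m\mathbb EZ_m\le\mathbb EZ$. By (8), (9) and Theorem 2,
$$
\limsup_m\mathbb EU_m\le C(K+1)\rho_n .
$$
The linearization error on the sample is at most $1/(8n)$ with probability tending to one. By Markov's inequality, it suffices to prove success when this holds and $U_m\le\varepsilon$.

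Let $\theta$ be feasible. Project $\theta-\theta^0$ onto $W$ and round each coordinate toward zero, to obtain $\theta'\in\theta^0+\Gamma$. The projection preserves the linearized outputs on the sample, and the rounding changes them by at most $1/(4n)$. The actual outputs of $\theta$ and $\theta'$ therefore differ by at most $1/(2n)$. Their decisions differ on at most $nZ_m$ sample points.

It follows that $|\hat r_k(\theta')-r_k(\theta)|\le U_m\le\varepsilon$ for every $k$. Thus $\theta'$ passes the test in step 3, and $\hat r_0(\hat\theta)\le r_0(\theta)+\varepsilon$. Passing from $\hat r_k(\hat\theta)$ to $r_k(\hat\theta)$ costs another $\varepsilon$ in the objective and in the constraint.

The convergence $\rho_n\to0$ was shown in Appendix A.6. ∎

### A.8 Proof of Corollary 1

For every $x$,
$$
\Psi_n(x)\ge\frac1{A+1}\sum_{j:\,2^{js}\le n}2^{j(s-2)}\ge cV(n).
$$
Choose $\delta=C(D^2/V(n))^{1/8}$ with $C$ large. If $\delta<1$, then $F_n(C_0D^2\delta^{-8})=0$, and Theorem 2 gives the upper bound. If $\delta\ge1$, the bound is trivial.

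For the lower bound, take $E=\operatorname{supp}\mu$, and let $q$ be the least level with $nA2^{-qs}\le c$. Then
$$
S_q(E)\le A\sum_{j\le q}2^{j(s-2)}\le CV(n),
$$
and Proposition 4 applies with $\alpha=1$. ∎
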